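\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{\bf An exact Donsker criterion for residual processes in functional linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expansions of the residual empirical distribution function in functional linear models rest on the assumption that a class of half-spaces is Donsker. When the slope ranges over an ellipsoid, we determine the order of the corresponding empirical process for every sample size and every spectrum $(\lambda_j)$. The class is Donsker if $\sum_j(\lambda_j/j)^{1/3}<\infty$. This needs only two moments of the covariate, and the converse holds under a weak moment equivalence. For a Brownian covariate and a ball of slopes the process grows like $(\log n)^{3/4}$. We also characterize the covariates for which the expansion follows from consistency and a prediction rate alone. For Gaussian covariates, the Kolmogorov--Smirnov test for normal errors is valid for all consistent slope estimators exactly when the series converges, whereas the Cram\'er--von Mises test always is.
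\end{abstract}

\section{Introduction}

Let $Y=\alpha+\langle X,\beta\rangle+\eps$ be a linear model whose covariate takes values in a Hilbert space. \cite{NSgof} expand the empirical distribution function of the residuals in this model and obtain goodness-of-fit tests for the law of $\eps$. Their assumption (b) requires that $\hat\beta-\beta$ falls into a set $\mathcal B$ for which
\begin{equation}\label{class}
\cF(\mathcal B)=\big\{(x,e)\mapsto I\{e\le v+\langle x,b\rangle\}\mid v\in\R,\ b\in\mathcal B\big\}
\end{equation}
is a Donsker class. In finite dimension this is automatic. In infinite dimension the natural sets $\mathcal B$ are ellipsoids: a ball if $\hat\beta$ is only known to be consistent, a Sobolev ball if it is smooth. We ask for which covariates the assumption is true, how large the empirical process is when it is false, and what then happens to the tests.

The answer is given in terms of the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of the covariance operator relative to the ellipsoid. The class is Donsker if
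\begin{equation}\label{crit}
\sum_{j=1}^\infty\Big(\frac{\lambda_j}{j}\Big)^{1/3}<\infty .
\end{equation}
This holds for every covariate with a finite second moment. The condition is also necessary as soon as the first and second moments of the linear functionals of $X$ are comparable. Behind the criterion is a two-sided bound for the process, valid for each $n$, in which no logarithmic factor is lost.

We describe the closest earlier results. \cite{NSchange} give two sufficient conditions for the Donsker property of (\ref{class}): a VC condition, and a bracketing condition which for Sobolev balls asks for smoothness greater than one. Neither involves the spectrum of $X$. By (\ref{crit}), smoothness greater than $1/2$ suffices for all square integrable covariates, this value is optimal, and for smooth covariates no smoothness of the slope is needed. \cite{BM23,BM25} bound the uniform deviation of the empirical distribution functions of Gaussian and subgaussian marginals by Talagrand's $\gamma_1$-functional. Their bounds are optimal up to logarithmic factors, and therefore do not decide the Donsker property. Our results show that such a factor is unavoidable. \cite{OR} and \cite{DMS} study related processes with Gaussian directions under the name of binary embeddings and random hyperplane tessellations, and for general sets their bounds also contain logarithmic factors. We borrow two ideas from this work: counting the sign changes within the cells of a net, and deriving a lower bound from the observations with the smallest errors. Residual processes in linear models of growing finite dimension are treated by \cite{Mammen} and \cite{CL}.

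The form of (\ref{crit}) is suggested by the ellipsoid theorem of \citet[Section 4.1]{Talagrand}, applied to the square root of a Hilbert norm. The same mechanism explains the exponent $3/4$ in the matching theorem of \cite{LS}. Our task is to carry this geometry over to the empirical process of indicators, in both directions and without tail assumptions.

Section \ref{sec-model} contains the assumptions, the two-sided bound and the Donsker criterion. In Section \ref{sec-exp} we turn to the empirical cdf of residuals, and in Section \ref{sec-test} to tests for Gaussian errors. Examples follow in Section \ref{sec-ex} and open questions in Section \ref{sec-con}. The chaining and the two lower bound constructions are carried out in the appendix.

\section{Model, assumptions and size of the empirical process}\label{sec-model}

Throughout, $\cH$ is a separable Hilbert space and
\begin{equation}\label{model}
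Y_i=\alpha+\langle X_i,\beta\rangle+\eps_i,\qquad i=1,\dots,n,
\end{equation}
with $\alpha\in\R$ and $\beta\in\cH$. We write $(X,\eps)$ for a generic copy of $(X_1,\eps_1)$, $P$ for its law, $F$ for the cdf of $\eps$, $\Gamma$ for the covariance operator of $X$, and $\|b\|_\Gamma^2=\Var\langle X,b\rangle$. The following assumptions will be used.

\begin{itemize}
\item[\bf (M)] Model (\ref{model}) holds with independent identically distributed pairs $(X_i,\eps_i)$, and $\eps$ is centred and independent of $X$.
\item[\bf (X)] $E\|X\|^2<\infty$.
\item[\bf (e)] $F$ has two bounded derivatives $f$ and $f'$.
\item[\bf (e')] For some $M\ge1$, $F$ has a density $f\le M$, and $f\ge 1/M$ on an interval of length $2/M$.
\item[\bf (N)] For some $\kappa\in(0,1]$ and all $b\in\cH$, $E|\langle X-E[X],b\rangle|\ge\kappa\|b\|_\Gamma$.
\end{itemize}

The first three are taken from \cite{NSgof}, and (e) implies (e'). Assumption (N) is needed for lower bounds only. By H\"older's inequality it holds if the variables $\langle X,b\rangle$ have uniformly bounded kurtosis, in particular for every Gaussian $X$.

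Since $v$ is free, $\cF(\mathcal B)$ consists of the functions $g_{v,b}(x,e)=I\{e\le v+\langle x-E[X],b\rangle\}$. Conditioning on $X$ gives
\begin{equation}\label{L1}
P|g_{v,b}-g_{v,b'}|\le M\|b-b'\|_\Gamma .
\end{equation}
Let $\G_ng=n^{-1/2}\sum_{i=1}^n(g(X_i,\eps_i)-Pg)$. The effect of perturbing the slope is measured by
$$D_n(\mathcal B)=\sup_{v\in\R,\,b\in\mathcal B}|\G_n(g_{v,b}-g_{v,0})| .$$
All our suprema are taken over jointly Borel families with Polish parameter space, so they are measurable after completing $\PP$. In $D_n$ one may restrict $b$ to a countable dense subset, because $g_{v_j,b_j}\to g_{v,b}$ pointwise if $v_j\downarrow v$ and $\|b_j-b\|=o(v_j-v)$.

An \emph{ellipsoid} is a set $\cE=\{Ab\mid\|b\|\le1\}$ with a bounded operator $A$. Its \emph{spectrum} is the sequence $\lambda_1\ge\lambda_2\ge\dots$ of the positive eigenvalues of $A^*\Gamma A$, continued by zeros if there are finitely many. It is summable by (X). For $k\in\mathbb N$ let
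$$S_k=\sum_{j\le k}\Big(\frac{\lambda_j}{j}\Big)^{1/3},\qquad V_k=\sum_{j>k}\lambda_j,\qquad \Psi(k)=S_k^3+kV_k,$$
and define
$$\rho_n=\min_{k\in\mathbb N}\Big(\frac{k}{\sqrt n}+\frac{\sqrt{n\Psi(k)}}{k}\Big).$$
The letters $c,C$ denote positive constants that may change from line to line.

\begin{theo}\label{theo1}
Assume (M), (X) and (e'), and let $\cE$ be an ellipsoid.
\begin{itemize}
\item[(i)] With a constant $C$ depending only on $M$, for all $n$,
$$E[D_n(\cE)]\le C\Big(\rho_n+\lambda_1^{1/8}+\frac{\log(2n)}{\sqrt n}\Big).$$
\item[(ii)] If (N) holds and $\sum_j\lambda_j\le\Lambda$, then with constants depending only on $M$, $\kappa$ and $\Lambda$, for all $n$,
$$E[D_n(\cE)]\ge c\rho_n-\frac{C}{\sqrt n}.$$
\end{itemize}
\end{theo}

\noindent{\bf Proof of Theorem \ref{theo1}.}
Replace $X$ by the coordinates of $A^*(X-E[X])$ in an eigenbasis. This preserves (N), and we may then assume that $\cH=\ell^2$, $E[X]=0$, $\Gamma=\mathrm{diag}(\lambda_j)$, and that $\cE$ is the unit ball. The centring of $\eps$ plays no role in this section, so we also shift $\eps$ until the interval in (e') is $[-1/M,1/M]$. We call this the \emph{standard form}. Put
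\begin{equation}\label{sm}
s_m=(4^m\lambda_{2^m})^{1/3},\qquad \Omega_L=\sum_{m\ge0}2^{-|m-L|}s_m^3\qquad(m,L=0,1,\dots).
\end{equation}

\noindent(i) Let $k_0$ attain the minimum in $\rho_n$, and let $k=2^L$ be the smallest power of two with $k\ge\max(k_0,\log_2n)$. Lemma \ref{lem-chain} with $l_0=0$ and Lemma \ref{lem-elem}(iv) give
$$E[D_n(\cE)]\le C\Big(\Psi(k)^{1/4}+\lambda_1^{1/8}+\frac k{\sqrt n}+\frac{\sqrt{n\Psi(k)}}k\Big).$$
The first term is the geometric mean of the last two. The last one is at most $2\rho_n$ by Lemma \ref{lem-elem}(i), and $k\le 2(k_0+\log_2n)$. This proves (i).

\medskip
\noindent(ii) For $t\le1$, passing from $\cE$ to $t\cE$ does not increase $D_n$ and multiplies $\rho_n$ by at least $t$. So we may assume $\sum_j\lambda_j\le\tau$, where $\tau\le\kappa^2/(8M^2)$ will be chosen in terms of $M$ and $\kappa$. With independent Rademacher variables $\sigma_i$ let
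\begin{equation}\label{Rn}
d_b=g_{0,b}-g_{0,0},\qquad R_n=E\Big[\sup_{\|b\|\le1}\sum_{i=1}^n\sigma_id_b(X_i,\eps_i)\Big]\ge0 .
\end{equation}
Let $K\ge1$ be the constant of Lemma \ref{lem-tree}, and let $k^*$ be the smallest $k$ with $n^2\Psi(k)\le2K^4k^4$. Then $\rho_n\le3K^2k^*/\sqrt n$. If $k^*>1$, then $k=k^*-1$ satisfies $n^2V_k\ge k^3$ or $\sqrt nS_k^{3/4}\ge Kk$. Lemma \ref{lem-shatter} or Lemma \ref{lem-tree} therefore yields $R_n\ge c(k^*-1)$. Hence
$$R_n/\sqrt n\ge c_0\rho_n-C/\sqrt n$$
with constants that do not depend on $\tau$. On the other hand, desymmetrization \citep[Lemma 11.4]{BLM} and (\ref{L1}) give
$$R_n/\sqrt n\le 2E[D_n(\cE)]+\sup_{\|b\|\le 1}|Pd_b|\le2E[D_n(\cE)]+M\lambda_1^{1/2}.$$
Since $\Psi(k)\ge\lambda_1$, we have $\rho_n\ge2\lambda_1^{1/4}$. Thus $M\lambda_1^{1/2}\le c_0\rho_n/2$ once $\tau\le(c_0/M)^4$, and (ii) follows.
\hfill$\Box$

\bigskip
Whether $D_n$ is negligible can be read off from a single value of $\Psi$. From now on $N=\lceil\sqrt n\,\rceil$.

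\begin{cor}\label{cor1}
Assume (M), (X) and (e'). Let $\cE_n$ be ellipsoids whose spectra have uniformly bounded sums, and let $\psi_n$ be the value of $\Psi(N)$ for $\cE_n$.
\begin{itemize}
\item[(i)] If $\psi_n\to0$, then $D_n(\cE_n)=o_\PP(1)$.
\item[(ii)] Under (N) the converse holds, and $D_n(\cE_n)\to\infty$ in probability along every subsequence on which $\psi_n\to\infty$.
\end{itemize}
\end{cor}

\noindent{\bf Proof of Corollary \ref{cor1}.}
The corresponding statements for $E[D_n(\cE_n)]$ follow from Theorem \ref{theo1}, Lemma \ref{lem-elem}(ii) and $\lambda_1\le\Psi(N)$. Changing one observation changes $D_n$ by at most $2/\sqrt n$, so $\Var(D_n)\le1$ by the Efron--Stein inequality. Hence $E[D_n]\to\infty$ implies divergence in probability. If $D_n=o_\PP(1)$, the variance bound shows that $D_n$ is bounded in $L^2$, and so $E[D_n]\to0$.
\hfill$\Box$

\begin{theo}\label{theo2}
Assume (M), (X) and (e'), and let $\cE$ be a fixed ellipsoid.
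\begin{itemize}
\item[(i)] If its spectrum satisfies (\ref{crit}), then $\cF(\cE)$ is $P$-Donsker.
\item[(ii)] Under (N),
$$E\Big[\sup_{g\in\cF(\cE)}|\G_ng|\Big]\asymp1+\rho_n .$$
If in addition (\ref{crit}) fails, the supremum tends to infinity in probability, and $\cF(\cE)$ is not $P$-Donsker.
\end{itemize}
\end{theo}

\noindent{\bf Proof of Theorem \ref{theo2}.}
(i) We use the standard form. By Lemma \ref{lem-elem}(iv), $\sum_ms_m<\infty$, and hence $\Omega_L\to0$. Fix $l_0$ and $\eta>0$, and apply Lemma \ref{lem-chain} with $\eta\sqrt n\le2^L<2\eta\sqrt n$. Letting $n\to\infty$ and then $\eta\to0$ we get
$$\limsup_{n\to\infty}E\Big[\sup_{v,b}|\G_n(g_{v,b}-g_{v,\pi_{l_0}b})|\Big]\le C\Big(\sum_{m\ge0}\min(1,2^{2(m-l_0)/3})s_m\Big)^{3/4}+C2^{-l_0}\lambda_1^{1/8}.$$
The right hand side tends to zero as $l_0\to\infty$. For fixed $l_0$ the functions $g_{v,\pi_{l_0}b}$ form a finite union of linearly ordered classes of indicators, which is Donsker. So $\G_n$ satisfies the finite partition criterion for asymptotic tightness, and the assertion follows from Theorems 1.5.4 and 1.5.6 in \cite{vdVW}.

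\medskip
\noindent(ii) The classical Kolmogorov statistic $B_n=\sup_v|\G_ng_{v,0}|$ has $E[B_n]\asymp1$, and
$$\max(B_n,D_n(\cE)/2)\le\sup_{g\in\cF(\cE)}|\G_ng|\le B_n+D_n(\cE).$$
The first claim now follows from Theorem \ref{theo1}. The second follows from Corollary \ref{cor1}(ii), since $\Psi(N)\ge S_N^3\to\infty$.
\hfill$\Box$

\begin{rem}\rm
As Gaussian covariates satisfy (N), no weaker condition on the spectrum alone can replace (\ref{crit}) in part (i). For part (ii) some assumption like (N) is needed. Let $(e_j)$ be orthonormal and let $X$ take each of the values $\pm(2^j\lambda_j)^{1/2}e_j$ with probability $2^{-j-1}$. On each atom of $X$ the class consists of half-lines, and the square roots of the masses are summable. So $\cF(\cH)$ is Donsker for every spectrum by Theorem 2.10.24 in \cite{vdVW}.
\end{rem}

\section{Expansion of the empirical cdf for arbitrary slope estimators}\label{sec-exp}

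Let $\hat\beta$ be any measurable function of the data, $\hat\alpha=\overline Y_n-\langle\overline X_n,\hat\beta\rangle$ and $\hat b=\hat\beta-\beta$. Denote by $\hat F_n$ the empirical cdf of the residuals $\hat\eps_i=Y_i-\hat\alpha-\langle X_i,\hat\beta\rangle$, and by $F_n$ that of the errors. The tests of \cite{NSgof} for the model with intercept are based on
\begin{equation}\label{expansion}
\sup_{z\in\R}|\hat F_n(z)-F_n(z)-f(z)\overline\eps_n|=o_\PP(n^{-1/2}).
\end{equation}
We determine when (\ref{expansion}) follows from the next condition alone.
\begin{itemize}
\item[\bf (ab)] $\|\hat b\|=o_\PP(1)$ and $\|\hat b\|_\Gamma=o_\PP(n^{-1/4})$.
\end{itemize}
In this section and the next, $(\lambda_j)$ and $\Psi$ refer to the unit ball, so the $\lambda_j$ are the eigenvalues of $\Gamma$.

\begin{theo}\label{theo3}
Assume (M), (X), (e) and $E[\eps^2]<\infty$.
\begin{itemize}
\item[(i)] Expansion (\ref{expansion}) holds for every estimator with (ab) and $\|\hat b\|^2\Psi(N)=o_\PP(1)$. In particular it holds whenever $\|\hat b\|=o_\PP(n^{-1/4})$.
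\item[(ii)] It holds for every estimator with (ab) if
\begin{equation}\label{crit2}
\sup_{k\in\mathbb N}\ \sum_{k<j\le k^2}\Big(\frac{\lambda_j}j\Big)^{1/3}<\infty .
\end{equation}
\item[(iii)] If (N) holds and (\ref{crit2}) fails, then for any given $(\alpha,\beta)$ there is an estimator with (ab) such that $\sqrt n\sup_z|\hat F_n(z)-F(z)|\to\infty$ in probability along a subsequence.
\end{itemize}
\end{theo}

\noindent{\bf Proof of Theorem \ref{theo3}.}
We have $\hat\eps_i=\eps_i-\hat a-\langle X_i-E[X],\hat b\rangle$, where under (ab)
$$\hat a=\overline\eps_n-\langle\overline X_n-E[X],\hat b\rangle=\overline\eps_n+o_\PP(n^{-1/2}).$$
With $v=z+\hat a$ this gives
\begin{equation}\label{decomp}
\sqrt n(\hat F_n(z)-F_n(z))=\G_n(g_{v,\hat b}-g_{v,0})+\G_n(g_{v,0}-g_{z,0})+\sqrt n\,(Pg_{v,\hat b}-F(z)).
\end{equation}
The second term is $o_\PP(1)$ uniformly in $z$ by equicontinuity of the classical empirical process. By Taylor's formula,
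$$|Pg_{v,\hat b}-F(z)-f(z)\hat a|\le\tfrac12\|f'\|_\infty(\hat a^2+\|\hat b\|_\Gamma^2)=o_\PP(n^{-1/2}).$$
Therefore
\begin{equation}\label{reduction}
\sqrt n\sup_z|\hat F_n(z)-F_n(z)-f(z)\overline\eps_n|=\sup_v|\G_n(g_{v,\hat b}-g_{v,0})|+o_\PP(1).
\end{equation}

\noindent(i) There are $r_n\to0$ with $r_n^2\Psi(N)\to0$ and $\PP(\|\hat b\|\le r_n)\to1$. Apply Corollary \ref{cor1}(i) to the balls of radius $r_n$. The special case follows from $\Psi(N)=o(\sqrt n)$, see Lemma \ref{lem-elem}(iii).

\medskip
\noindent(ii), (iii) The ellipsoid $\cE_n=\{b\mid\|b\|^2+\sqrt n\|b\|_\Gamma^2\le1\}$ has the spectrum $\lambda_{n,j}=\lambda_j/(1+\sqrt n\lambda_j)$. Condition (ab) says that $\PP(\hat b\in r_n\cE_n)\to1$ for some $r_n\to0$. Let $\psi_n$ belong to $\cE_n$ as in Corollary \ref{cor1}. We claim that $\psi_n$ is bounded if and only if (\ref{crit2}) holds.

Suppose that the supremum $Q$ in (\ref{crit2}) is finite. For $k\ge2$ we have $k(\lambda_{2k}/(2k))^{1/3}\le Q$. So $\lambda_j=O(j^{-2})$ and $N\sum_{j>N}\lambda_{n,j}=O(1)$. With $k=\lceil n^{1/4}\rceil$ we have $N\le k^2$, and $\lambda_{n,j}\le\min(n^{-1/2},\lambda_j)$ gives
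$$\sum_{j\le N}(\lambda_{n,j}/j)^{1/3}\le\tfrac32n^{-1/6}k^{2/3}+Q\le3+Q .$$
Conversely, let $\psi_n$ be bounded. For $n=j^2$, Lemma \ref{lem-elem}(i) gives $j^2\lambda_j/(1+j\lambda_j)\le\psi_n$. Since $j\lambda_j$ is bounded, $\lambda_j=O(j^{-2})$. For $n=k^4$ it follows that $\lambda_j\le C\lambda_{n,j}$ for all $j>k$. Hence the sum in (\ref{crit2}) is at most $C\psi_n^{1/3}$, and the claim is proved.

Now (ii) follows from (\ref{reduction}) and Corollary \ref{cor1}(i), applied to $r_n\cE_n$. For (iii) take a subsequence with $\psi_n\to\infty$. Put $r_n=\psi_n^{-1/4}$ on it and $r_n=0$ otherwise. By Corollary \ref{cor1}(ii), $D_n(r_n\cE_n)\to\infty$ in probability along the subsequence. Let $\hat b$ be the first element of a dense sequence in $r_n\cE_n$ with
$$\sup_v|\G_n(g_{v,\hat b}-g_{v,0})|\ge D_n(r_n\cE_n)-1 .$$
For the given $(\alpha,\beta)$, $\hat\beta=\beta+\hat b$ is a measurable function of the data. It satisfies (ab), and (\ref{reduction}) gives the divergence.
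\hfill$\Box$

\begin{rem}\rm
By part (i), the Donsker assumption can be deleted from all results of \cite{NSgof} that assume $\|\hat b\|=o_\PP(n^{-1/4})$. This includes their models without intercept, where (\ref{decomp}) holds with $\hat a=\langle E[X],\hat b\rangle$.

The prediction rate in (ab) cannot be dropped, although their Theorem 2.1(i) is stated without it. Let $\cH=\R$, let $X$ and $\eps$ be standard normal, and take $\hat\beta=\beta+n^{-1/8}$. The class (\ref{class}) is Donsker, but the residuals are a centred sample from $N(0,1+n^{-1/4})$, so $\sup_z|\hat F_n(z)-F(z)|$ has order $n^{-1/4}$.
\end{rem}

\begin{rem}\rm
The estimator in part (iii) is tailored to the true parameter. It shows what can be deduced from rates of convergence, which is often all that is known about an estimator with data-driven tuning. A particular estimator may satisfy (\ref{expansion}) even when (\ref{crit2}) fails.
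\end{rem}

\section{Testing for Gaussian errors}\label{sec-test}

Let $\Phi$ be the standard normal cdf and $\hat\vartheta^2=n^{-1}\sum_i\hat\eps_i^2$. For the composite hypothesis of normal errors we compare
$$T_{n,K}=\sqrt n\sup_{y\in\R}|\hat F_n(\hat\vartheta y)-\Phi(y)|\qquad\text{and}\qquad T_{n,D}=n\int(\hat F_n(\hat\vartheta y)-\Phi(y))^2\,d\Phi(y).$$
The second statistic is the one proposed by \cite{NSgof}. Let $T^0_{n,K}$ and $T^0_{n,D}$ be the versions with $\hat\beta=\beta$. These are the classical statistics for normality of the sample $\eps_1,\dots,\eps_n$, and under the hypothesis they converge in distribution. If the covariate is Gaussian, no rate of convergence is needed, and the two tests behave differently.

\begin{theo}\label{theo4}
Assume (M), let $X$ be Gaussian and let $\eps\sim N(0,\vartheta^2)$ with $\vartheta>0$.
\begin{itemize}
\item[(i)] If (\ref{crit}) holds, then $T_{n,K}=T_{n,K}^0+o_\PP(1)$ for every estimator with $\|\hat b\|=o_\PP(1)$. If (\ref{crit}) fails, there is an estimator with $\|\hat b\|=o_\PP(1)$ for which $T_{n,K}\to\infty$ in probability.
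\item[(ii)] For every spectrum and every estimator with $\|\hat b\|=o_\PP(1)$, $T_{n,D}=T_{n,D}^0+o_\PP(1)$.
\end{itemize}
\end{theo}

\noindent{\bf Proof of Theorem \ref{theo4}.}
We may assume $E[X]=0$ and $\vartheta=1$. Let $\tau_b=(1+\|b\|_\Gamma^2)^{1/2}$, and let $u(b)\in\R^n$ have the coordinates $(\eps_i-\langle X_i,b\rangle)/\tau_b$. For each fixed $b$ this is a standard normal vector. Write $\overline u$ and $s(u)^2$ for the empirical mean and variance of the coordinates of $u\in\R^n$. Then $\hat\eps_i/\hat\vartheta=(u_i-\overline u)/s(u)$ with $u=u(\hat b)$. We have $\tau_b\,\overline{u(b)}=\overline\eps_n-\langle\overline X_n,b\rangle$ and
$$\tau_b^2\Big(\frac1n\sum_iu_i(b)^2-1\Big)=\frac1n\sum_i(\eps_i^2-1)-2\Big\langle\frac1n\sum_i\eps_iX_i,b\Big\rangle+\Big\langle\frac1n\sum_i(X_i\otimes X_i-\Gamma)b,b\Big\rangle .$$
All the averages on the right hand sides are $O_\PP(n^{-1/2})$ in norm, the last one in Hilbert--Schmidt norm. Hence for $\|\hat b\|=o_\PP(1)$,
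\begin{equation}\label{moments}
\overline{u(\hat b)}=\overline{u(0)}+o_\PP(n^{-1/2}),\qquad s(u(\hat b))=s(u(0))+o_\PP(n^{-1/2}).
\end{equation}

\noindent(i) Put $y_b=\overline{u(b)}+s(u(b))y$ and $v=\tau_{\hat b}y_{\hat b}$. Then
$$\sqrt n(\hat F_n(\hat\vartheta y)-\Phi(y))=\G_n(g_{v,\hat b}-g_{v,0})+\G_ng_{v,0}+\sqrt n(\Phi(y_{\hat b})-\Phi(y)).$$
By (\ref{moments}), $\sup_y|\Phi(y_{\hat b})-\Phi(y_0)|=o_\PP(n^{-1/2})$ and $\sup_y|\Phi(v)-\Phi(y_0)|=o_\PP(1)$. So the last two terms differ by $o_\PP(1)$, uniformly in $y$, from their values for $\hat b=0$. Moreover $v$ runs through $\R$ together with $y$.

Under (\ref{crit}), $\Psi$ is bounded by Lemma \ref{lem-elem}(iii), and the first term is uniformly $o_\PP(1)$ by Corollary \ref{cor1}(i). Otherwise $\Psi(N)\to\infty$. We then select $\hat b$ from the ball of radius $\Psi(N)^{-1/4}$ as in the proof of Theorem \ref{theo3}(iii), and the supremum of the first term diverges.

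\medskip
\noindent(ii) For $x\in\R^n$ with order statistics $x_{(i)}$ let
$$w(x)=\Big(\frac1{12n}+\sum_{i=1}^n\Big(\Phi(x_{(i)})-\frac{2i-1}{2n}\Big)^2\Big)^{1/2},\qquad W(u)=w\Big(\frac{(u_i-\overline u)_{i\le n}}{\max(s(u),1/2)}\Big).$$
By the usual formula for the Cram\'er--von Mises statistic and (\ref{moments}), with probability tending to one $T_{n,D}=W(u(\hat b))^2$ and $T^0_{n,D}=W(u(0))^2$. Sorting is a contraction of $\R^n$, so $w$ is $1$-Lipschitz. The argument of $w$ in the definition of $W$ is twice the projection of the centred vector onto the ball of radius $\sqrt n/2$. Hence $W$ is $2$-Lipschitz.

We now use an argument of \cite{Schechtman}. For fixed $b,b'$ the Gaussian vectors $p=(u(b)+u(b'))/2$ and $q=(u(b)-u(b'))/2$ are uncorrelated, hence independent. The coordinates of $q$ are independent. Their variance is at most $\|b-b'\|_\Gamma^2/4$, because normalization is a contraction outside the open unit ball of $L^2(\PP)$. Given $p$, the map $q\mapsto W(p+q)-W(p-q)$ is odd and $4$-Lipschitz. Gaussian concentration gives
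$$\PP\big(|W(u(b))-W(u(b'))|>t\big)\le2\exp\big(-t^2/(8\|b-b'\|_\Gamma^2)\big).$$
If the increments of a process are subgaussian in the metric of a centred Gaussian process, its expected oscillation is at most a constant times the expected supremum of that Gaussian process \citep[Theorem 2.4.12]{Talagrand}. Comparing with $b\mapsto\langle X,b\rangle$ we obtain
$$E\Big[\sup_{\|b\|\le r}|W(u(b))-W(u(0))|\Big]\le CrE\|X\|$$
for all $n$ and $r$. Since $T^0_{n,D}=O_\PP(1)$, the assertion follows.
\hfill$\Box$

\section{Examples}\label{sec-ex}

\subsection{Balls}

Table \ref{tab1} evaluates Theorem \ref{theo2} for some typical spectra.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|c|}
\hline
order of $\lambda_j$ & order of $\Psi(k)$ & order of $E[\sup_{g}|\G_ng|]$ & Donsker\\
\hline\hline
$j^{-a}$, $a>2$ & $1$ & $1$ & yes\\
\hline
$j^{-2}(\log j)^{-q}$, $q>3$ & $1$ & $1$ & yes\\
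\hline
$j^{-2}(\log j)^{-3}$ & $(\log\log k)^3$ & $(\log\log n)^{3/4}$ & no\\
\hline
$j^{-2}(\log j)^{-q}$, $0\le q<3$ & $(\log k)^{3-q}$ & $(\log n)^{(3-q)/4}$ & no\\
\hline
$j^{-a}$, $1<a<2$ & $k^{2-a}$ & $n^{(2-a)/(4+2a)}$ & no\\
\hline
\end{tabular}
\caption{\sl Size of the empirical process over $\cF(\cE)$ under (M), (X), (e') and (N).}\label{tab1}
\end{table}

Condition (\ref{crit2}) holds exactly in the first three rows. In the third row the expansion (\ref{expansion}) is thus valid for all estimators with (ab), although the ball does not give a Donsker class.

Brownian motion in $L^2([0,1])$ has $\lambda_j=((j-\frac12)\pi)^{-2}$. The Donsker assumption fails for every ball, and the process has order $(\log n)^{3/4}$. By Theorem \ref{theo3}, (ab) does not imply (\ref{expansion}), but (ab) together with $\|\hat b\|=o_\PP((\log n)^{-3/2})$ does.

In the last row, Theorem \ref{theo3}(i) asks for $\|\hat b\|=o_\PP(n^{-(2-a)/4})$, and this rate is sharp. Indeed, let $r_n\to0$ with $r_nn^{(2-a)/4}\to\infty$, and consider the ball of radius $r_n$ in the span of the eigenvectors with index $j>N$. On it $\|b\|_\Gamma^2\le r_n^2\lambda_N=o(n^{-1/2})$, while $\psi_n\ge r_n^2NV_{2N}\to\infty$. So the construction in Theorem \ref{theo3}(iii) applies.

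For Gaussian data, \cite{BM23,BM25} bound the supremum by $\gamma_1^{1/2}$ times a power of $\log n$, and for our ellipsoids $\gamma_1\asymp(\sum_jj\lambda_j)^{1/2}$. This is finite for $q>1$, whereas the supremum diverges for $q\le3$. A bound by $\gamma_1^{1/2}$ thus needs a logarithmic factor, and its exponent cannot be smaller than $1/2$.

\subsection{Sobolev ellipsoids}

Let $(e_j)$ be any orthonormal basis, and let $\cE=\{b\mid\sum_jj^{2s}\langle b,e_j\rangle^2\le1\}$ with $s\ge 0$. If $\Gamma$ has the eigenvalues $\mu_1\ge\mu_2\ge\dots$, the product inequality for singular values gives $\lambda_{2j-1}\le j^{-2s}\mu_j$. So if $\mu_j=O(j^{-a})$, then $\cF(\cE)$ is Donsker whenever $a+2s>2$. No alignment of $(e_j)$ with the eigenvectors of $\Gamma$ is required.

For Brownian motion every $s>0$ suffices. Under (X) one always has $\mu_j=O(1/j)$, so $s>1/2$ suffices for all covariates. For $s=1/2$, the Gaussian covariate with eigenvectors $e_j$ and $\mu_j=j^{-1}(\log(j+1))^{-2}$ violates (\ref{crit}).

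\section{Conclusion and future work}\label{sec-con}

Under (N), the Donsker assumption for ellipsoids is equivalent to (\ref{crit}), and the expansion of the residual cdf holds for all estimators with (ab) exactly under the slightly weaker condition (\ref{crit2}). Both conditions just fail for Brownian motion. The proofs of Theorems \ref{theo1}(i) and \ref{theo2}(i) use the independence of $X$ and $\eps$ only through a bound on the conditional density of $\eps$ given $X$, so these two statements also cover heteroscedastic errors with such a bound.

Two questions remain open. Theorem \ref{theo4}(ii) relies on the Gaussian law of the covariate, and we do not know whether the Cram\'er--von Mises test is valid under (X) and (ab) alone. Also, outside the Donsker case we have found only the order of the supremum. Its limiting constant, if there is one, is unknown even for Brownian motion.

\appendix
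\section{Auxiliary results}

From Lemma \ref{lem-flip} on we assume (M), (X) and (e') and work in the standard form. The variables $\sigma_i$ are independent Rademacher variables, independent of the data.

\begin{lemma}\label{lem-elem}
For every non-increasing summable sequence $\lambda_j\ge0$ the following holds.
\begin{itemize}
\item[(i)] $k^2\lambda_k\le S_k^3$. For $k\le k'$, $\Psi(k)\le2\Psi(k')$ and $\Psi(k')/k'^2\le4\Psi(k)/k^2$.
\item[(ii)] With $\psi=\Psi(N)$, \ $\frac14\min(\psi^{1/4},\psi^{1/2})\le\rho_n\le3\max(\psi^{1/4},\psi^{1/2})+n^{-1/2}$.
\item[(iii)] $\Psi(k)=o(k)$, and $\Psi$ is bounded if and only if (\ref{crit}) holds.
\item[(iv)] In the notation (\ref{sm}), $S_{2^{L+1}-1}\le\sum_{m=0}^Ls_m\le2S_{2^L}$ and $\Omega_L\le8\Psi(2^L)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-elem}.}
(i) We have $k^{2/3}\le\sum_{j\le k}j^{-1/3}\le\frac32k^{2/3}$. The weighted mean $S_k/\sum_{j\le k}j^{-1/3}$ of the $\lambda_j^{1/3}$ is at least $\lambda_k^{1/3}$ and does not increase with $k$. As $V_k/k$ does not increase either, the first and the third inequality follow. The first one gives $k\sum_{k<j\le k'}\lambda_j\le kS_{k'}^3\sum_{j>k}j^{-2}\le S_{k'}^3$, which implies the second.

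(ii) By (i), the expression minimized in $\rho_n$ is at least $\sqrt{n\psi}/(2N)\ge\psi^{1/2}/4$ for $k\le N$, and at least $2\Psi(k)^{1/4}\ge\psi^{1/4}$ for $k>N$. For the upper bound insert $k=N$ if $\psi\ge1$, and $k=\max(1,\lceil\sqrt n\psi^{1/4}\rceil)\le N$ otherwise.

(iii) Since $j\lambda_j\to0$, $S_k=o(k^{1/3})$, and $V_k\to0$. Further $kV_k\le\sup_jS_j^3$ by (i).

(iv) The sum of $(\lambda_j/j)^{1/3}$ over $2^m\le j<2^{m+1}$ is at most $s_m$, and the sum over $2^{m-1}<j\le2^m$ is at least $s_m/2$. This proves the first claim. Hence the terms $m\le L$ contribute at most $8S_{2^L}^3$ to $\Omega_L$. The others contribute $2^L\sum_{m>L}2^m\lambda_{2^m}\le2^{L+1}V_{2^L}$.
\hfill$\Box$

\begin{lemma}\label{lem-flip}
Let $R$ be a bounded self-adjoint operator and $\mathcal R=\{Ry\mid\|y\|\le3\}$. For all $v\in\R$, $b\in\cH$ and $h>0$, with $C$ depending only on $M$,
$$E\Big[\sup_{r\in\mathcal R}\sum_{i=1}^n|g_{v,b+r}-g_{v,b}|(X_i,\eps_i)\Big]\le C\Big(nh+n\sup_{r\in\mathcal R}\|r\|_\Gamma+\Big(\frac nhE\|RX\|^2\Big)^{1/2}\Big).$$
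\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-flip}.}
Let $u_i=\eps_i-v-\langle X_i,b\rangle$, $\omega_i=1/\max(|u_i|,h)$ and $\varphi(t)=\min(t^2,1)$. The $i$-th summand is at most
$$I\{|u_i|\le|\langle X_i,r\rangle|\}\le I\{|u_i|\le h\}+\varphi(\omega_i\langle X_i,r\rangle).$$
Given $X_i$, the variable $u_i$ has a density bounded by $M$. Hence $\PP(|u_i|\le h)\le2Mh$, and
$$E[\varphi(\omega_it)\mid X_i]\le M\int\min(t^2/u^2,1)\,du=4M|t|,\qquad E[\omega_i^2\mid X_i]\le4M/h .$$
The function $\varphi$ is $2$-Lipschitz with $\varphi(0)=0$. By symmetrization and contraction \citep[Lemma 11.4 and Theorem 11.6]{BLM},
$$E\Big[\sup_{r\in\mathcal R}\sum_i\varphi(\omega_i\langle X_i,r\rangle)\Big]\le4Mn\sup_{r\in\mathcal R}\|r\|_\Gamma+CE\Big\|\sum_i\sigma_i\omega_iRX_i\Big\| .$$
The second moment of the last norm is at most $4Mn\,E\|RX\|^2/h$.
\hfill$\Box$

\begin{lemma}\label{lem-chain}
There are maps $\pi_0=0,\pi_1,\pi_2,\dots$ from the unit ball to $\ell^2$, each with finite range, such that for $0\le l_0\le L$ and $k=2^L$, with $C$ depending only on $M$,
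\begin{align*}
E\Big[\sup_{v\in\R,\,\|b\|\le1}|\G_n(g_{v,b}-g_{v,\pi_{l_0}b})|\Big]\le C\Big\{&\Big(\sum_{m<L}\min(1,2^{2(m-l_0)/3})s_m\Big)^{3/4}+2^{-l_0}\lambda_1^{1/8}\\
&+\frac k{\sqrt n}+\frac{\sqrt{n\Omega_L}}k+\sqrt n\,2^{-k}\Big\}.
\end{align*}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-chain}.}
\emph{Nets for the slope.} Let $b^{(m)}$ be the block of the coordinates $2^m\le j<2^{m+1}$ of $b$. Let $w_m$ be the smallest number in $\{1,2^{-1},\dots,2^{-m}\}$ with $w_m\ge\|b^{(m)}\|$. Then $\sum_mw_m^2\le\sum_m(4\|b^{(m)}\|^2+4^{-m})\le9$. For $l>m$ and each possible value $w$ of $w_m$, fix a $4^{m-l}w$-net inside the ball of radius $w$ of the $m$-th block, with at most $(3\cdot4^{l-m})^{2^m}$ points. Define $\pi_lb$ by replacing the blocks $m<l$ by nearest points of the nets for $w=w_m$, and the other blocks by zero. Then $\|\pi_lb\|\le3$, and the logarithm of the number of values of $\pi_l$ is at most
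$$\sum_{m<l}\big(\log(m+1)+2^m\log(3\cdot4^{l-m})\big)\le C2^l .$$

The $m$-th block of $b-\pi_lb$ has norm at most $\min(1,4^{m-l})w_m$. So the $m$-th block of $\pi_lb-\pi_{l-1}b$ has norm at most $5\cdot4^{m-l}w_m$ for $m<l$, and it vanishes for $m\ge l$. Using $2^{m/2}\lambda_{2^m}^{1/4}=s_m^{3/4}$, and then H\"older's inequality with the exponents $4/3$ and $4$, we obtain
\begin{align}
\sum_{l_0<l\le L}2^{l/2}\|\pi_lb-\pi_{l-1}b\|_\Gamma^{1/2}&\le\sqrt5\sum_{l_0<l\le L}\sum_{m<l}2^{(m-l)/2}s_m^{3/4}w_m^{1/2}\nonumber\\
&\le C\sum_{m<L}\min(1,2^{(m-l_0)/2})s_m^{3/4}w_m^{1/2}\nonumber\\
&\le C\Big(\sum_{m<L}\min(1,2^{2(m-l_0)/3})s_m\Big)^{3/4}.\label{links}
\end{align}
Let $R$ multiply the $m$-th block by $\min(1,4^{m-L})$. Then $b-\pi_Lb$ lies in the set $\mathcal R$ of Lemma \ref{lem-flip}, and
\begin{equation}\label{rest}
\begin{aligned}
E\|RX\|^2&\le\sum_m\min(1,16^{m-L})2^m\lambda_{2^m}\le\Omega_L/k,\\
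\sup_{r\in\mathcal R}\|r\|_\Gamma^2&\le9\max_m\min(1,16^{m-L})\lambda_{2^m}\le9\Omega_L/k^2 .
\end{aligned}
\end{equation}

\emph{The chain.} Let $l_0\le l\le L$ and $N_l=2^{2^l}$. For each pair $(p,p_0)$ of values of $\pi_l$ and $\pi_{l_0}$, the function $v\mapsto\frac12P(g_{v,p}+g_{v,p_0})$ is a continuous cdf. Fix a grid $-\infty=q_0<q_1<\dots<q_{N_l}=\infty$ on which it takes the values $j/N_l$, with the conventions $g_{-\infty,b}=0$ and $g_{\infty,b}=1$. Given $(v,b)$, let $v_l\le v<v_l^+$ be the neighbours of $v$ in the grid of $(\pi_lb,\pi_{l_0}b)$, and put
$$\chi_l=g_{v_l,\pi_lb}-g_{v_l,\pi_{l_0}b}.$$
Then $\chi_{l_0}=0$, and $P|\chi_l|\le6M\lambda_1^{1/2}$ by (\ref{L1}). Replacing $v_l$ by $v$ changes $\chi_l$ by at most $2/N_l$ in $L^1(P)$. Consequently
\begin{align*}
P|\chi_l-\chi_{l-1}|&\le M\|\pi_lb-\pi_{l-1}b\|_\Gamma+\min\big(4/N_{l-1},12M\lambda_1^{1/2}\big)\\
&\le M\|\pi_lb-\pi_{l-1}b\|_\Gamma+C\lambda_1^{1/4}N_{l-1}^{-1/2}.
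\end{align*}
There are at most $\exp(C2^l)$ functions $\chi_l-\chi_{l-1}$, and they are bounded by $2$. By Bernstein's inequality and a union bound, for $t\ge1$ it holds with probability at least $1-Ce^{-t}$ that
$$|\G_n(\chi_l-\chi_{l-1})|\le Ct\big(2^{l/2}(P|\chi_l-\chi_{l-1}|)^{1/2}+2^l/\sqrt n\big)$$
for all $l_0<l\le L$ and all $(v,b)$. We sum over $l$, use (\ref{links}) and $\sum_{l>l_0}2^{l/2}N_{l-1}^{-1/4}\le C2^{-l_0}$, and integrate over $t$. This bounds $E[\sup_{v,b}|\G_n\chi_L|]$ by the first three terms of the assertion.

\emph{The remainder.} Let $p=\pi_Lb$, $p_0=\pi_{l_0}b$, $r=b-p$ and $\theta=(p,p_0,v_L)$. Since $g_{v,b}$ is monotone in $v$, the function $|g_{v,b}-g_{v,p_0}-\chi_L|$ is bounded by
$$H_{\theta,r}=|g_{v_L,p+r}-g_{v_L,p}|+|g_{v_L^+,p+r}-g_{v_L^+,p}|+(g_{v_L^+,p}-g_{v_L,p})+(g_{v_L^+,p_0}-g_{v_L,p_0})\in[0,4].$$
With $Z_\theta=\sup_{r\in\mathcal R}\sum_iH_{\theta,r}(X_i,\eps_i)$ we thus have
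$$\sqrt n\,|\G_n(g_{v,b}-g_{v,p_0}-\chi_L)|\le Z_\theta+E[Z_\theta].$$
Lemma \ref{lem-flip} with $h=k/n$ and (\ref{rest}) give $E[Z_\theta]\le C(k+n\sqrt{\Omega_L}/k)+2n2^{-k}$. A supremum $Z$ of sums of independent $[0,1]$-valued variables is self-bounding, and hence $\log E[e^Z]\le(e-1)E[Z]$ \citep[Theorem 6.12]{BLM}. We apply this to $Z_\theta/4$. As $\theta$ takes at most $\exp(Ck)$ values, Jensen's inequality gives
$$E[\max_\theta Z_\theta]\le4\log\sum_\theta E[e^{Z_\theta/4}]\le Ck+2\max_\theta E[Z_\theta].$$
So the remainder is bounded by the last three terms of the assertion.
\hfill$\Box$

\bigskip
In the last two lemmas we assume in addition (N) and $\sum_j\lambda_j\le\kappa^2/(8M^2)$. The notation is that of (\ref{Rn}), and all constants depend only on $M$ and $\kappa$.

\begin{lemma}\label{lem-shatter}
If $n^2V_k\ge k^3$, then $R_n\ge ck$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-shatter}.}
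Since $V_k\le1$, we have $k\le n$. Let $h=\kappa k/(3Mn)\le1/M$. Split $\{1,\dots,n\}$ into $k$ groups of size at least $n/(2k)$. From each group take the first index with $0<\eps_i\le h$, if there is one. The resulting set $J$ depends only on the errors. It satisfies $|J|\le k$ and, by (e'),
$$E|J|\ge k\big(1-e^{-\kappa/(6M^2)}\big).$$

For $i\in J$ let $Q_i$ be the projection onto the orthogonal complement of $\{X_j\mid j\in J,\ j\ne i\}$, and let $U_i=Q_iX_i$. Condition on the errors and on the $X_j$, $j\ne i$. As $Q_i$ has codimension less than $k$, we have $E\|U_i\|^2=\mathrm{tr}(Q_i\Gamma)\ge V_k$. If $(e_\nu)$ is an orthonormal basis of the range of $Q_i$, Jensen's inequality and (N) give
$$E\|U_i\|\ge\Big(\sum_\nu(E|\langle X_i,e_\nu\rangle|)^2\Big)^{1/2}\ge\kappa(E\|U_i\|^2)^{1/2}.$$
By the Paley--Zygmund inequality, the set $J'=\{i\in J\mid\|U_i\|\ge\kappa V_k^{1/2}/2\}$ therefore satisfies $E|J'|\ge\kappa^2E|J|/4\ge ck$.

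Define $b=h\sum_{i\in J'}\sigma_iU_i/\|U_i\|^2$. Then $\langle X_i,b\rangle=\sigma_ih$ for $i\in J'$, and $\langle X_i,b\rangle=0$ for $i\in J\setminus J'$. So $\sigma_id_b(X_i,\eps_i)$ equals $I\{\sigma_i=1\}$ in the first case and zero in the second. Given the data,
$$E\|b\|^2\le\frac{4h^2k}{\kappa^2V_k}\le\frac49 .$$
Hence the event $\{\|b\|\le1\}$ has conditional probability at least $1/2$, and it is invariant under changing all signs. The signs $\sigma_i$, $i\notin J$, are conditionally independent of $b$. Thus
$$R_n\ge E\Big[I\{\|b\|\le1\}\sum_{i=1}^n\sigma_id_b(X_i,\eps_i)\Big]\ge\frac14E|J'|\ge ck .$$
\hfill$\Box$

\begin{lemma}\label{lem-tree}
There is a constant $K\ge1$ such that $\sqrt nS_k^{3/4}\ge Kk$ implies $R_n\ge ck$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-tree}.}
\emph{Choice of scales.} Let $L=\lfloor\log_2k\rfloor$ and $S=\sum_{m\le L}s_m$. By Lemma \ref{lem-elem}(iv), $S\ge S_k$. For $m\le L$ put
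$$\delta_m=(\lambda_{2^m}s_m/S)^{1/2},\qquad t_m=(n2^m\delta_m)^{1/2}=\sqrt n\,s_mS^{-1/4}.$$
Then $t_*=\sum_{m\le L}t_m=\sqrt nS^{3/4}\ge Kk$.

Let $\cM_0$ consist of those $m\le L$ for which $2^{-l/4}t_l\le2^{-m/4}t_m$ whenever $m\le l\le L$. For any $m$, a maximizer $l\in\{m,\dots,L\}$ of $2^{-l/4}t_l$ lies in $\cM_0$ and satisfies $t_m\le2^{(m-l)/4}t_l$. Summing a geometric series gives $t_*\le7\sum_{m\in\cM_0}t_m$. Let $K'=K/28$ and $\cM=\{m\in\cM_0\mid t_m\ge K'2^m\}$. The discarded $t_m$ add up to at most $2K'k\le t_*/14$. Therefore
\begin{equation}\label{scales}
t=\sum_{m\in\cM}t_m\ge\frac{Kk}{14},\qquad n\delta_m\ge K'^22^m,\qquad\delta_l\le2^{(m-l)/2}\delta_m\qquad(m,l\in\cM,\ m\le l).
\end{equation}

\emph{A tree of slopes.} For $m\in\cM$ consider the span of the coordinates $2^{m-1}<j\le2^m$, which has dimension at least $2^{m-1}$. By comparing volumes, its $\|\cdot\|_\Gamma$-ball of radius $\delta_m$ contains a set $\mathcal C_m$ of $2^{2^m}$ points with mutual $\|\cdot\|_\Gamma$-distances at least $\delta_m/4$. These points have squared norm at most $\delta_m^2/\lambda_{2^m}=s_m/S$. Hence
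$$\cT=\Big\{\sum_{m\in\cM}b_m\ \Big|\ b_m\in\mathcal C_m\Big\}$$
lies in the unit ball. We write $b|m$ for the partial sum up to level $m$. It takes at most $2^{2^{m+1}}$ values.

For $b,b'$ in the unit ball, (e'), (N), and the Cauchy--Schwarz and Chebyshev inequalities give
\begin{align*}
P|d_b-d_{b'}|&\ge\frac1ME\big[|\langle X,b-b'\rangle|\,I\{|\langle X,b\rangle|\le1/M,\ |\langle X,b'\rangle|\le1/M\}\big]\\
&\ge\frac1M\big(\kappa-M\sqrt{2\lambda_1}\big)\|b-b'\|_\Gamma\ \ge\ \frac\kappa{2M}\|b-b'\|_\Gamma .
\end{align*}
Suppose that $b,b'\in\cT$ differ for the first time at level $m$. The blocks are $\Gamma$-orthogonal, so $P|d_b-d_{b'}|\ge c_1\delta_m$ with $c_1=\kappa/(8M)$. Let $\overline m=\max\cM$. By Chernoff's bound and (\ref{scales}), the inequality
\begin{equation}\label{hamming}
\sum_{i=1}^n(d_b-d_{b'})^2(X_i,\eps_i)\ge c_1n\delta_m/2
\end{equation}
fails with probability at most $\exp(-c_1K'^22^{\overline m}/8)$. There are at most $2^{2^{\overline m+2}}$ pairs. So if $K$ is large enough, (\ref{hamming}) holds for all pairs with probability at least $1/2$.

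\emph{Gaussian multipliers.} Attach independent standard normal variables $\xi_{m,b|m}$ to the nodes of the tree, and let $G_b=\sum_{m\in\cM}(n\delta_m)^{1/2}\xi_{m,b|m}$. Choosing at each level the best of the $2^{2^m}$ successors shows that $E[\max_{b\in\cT}G_b]\ge ct$. If $b,b'$ first differ at level $m$, then $E(G_b-G_{b'})^2\le7n\delta_m$ by (\ref{scales}).

Let $\zeta_1,\dots,\zeta_n$ be standard normal, independent of each other and of the data. On the event where (\ref{hamming}) holds for all pairs we apply the Sudakov--Fernique inequality conditionally on the data. Off this event the conditional expectation of the maximum below is non-negative. This gives
\begin{equation}\label{gauss}
E\Big[\max_{b\in\cT}\sum_{i=1}^n\zeta_id_b(X_i,\eps_i)\Big]\ge c_2t,
\end{equation}
where $c_2$ does not depend on $K$.

\emph{Return to signs.} Write $\zeta_i=\zeta_i'+\zeta_i''$ with $\zeta_i'=\zeta_iI\{|\zeta_i|\le u\}$. Choose the constant $u$ so large that $\eta=(E[\cosh\zeta_1'']-1)^{1/2}$ satisfies $(2+M)\eta\le c_2/2$, and enlarge $K$ so that $K'\ge1/\eta$. By the contraction principle, the $\zeta_i'$ contribute at most $uR_n$ to the left hand side of (\ref{gauss}).

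For the $\zeta_i''$ we write $d_b$ as a telescoping sum along the partial sums $b|m$, starting from $d_0=0$. At level $m$ there are at most $2^{2^{m+1}}$ increments $\Delta$. Each takes values in $\{-1,0,1\}$, and $P|\Delta|\le M\delta_m$ by (\ref{L1}). For $0<x\le1$,
$$E[e^{x\zeta_1''\Delta(X_1,\eps_1)}]=1+P|\Delta|\,E[\cosh(x\zeta_1'')-1]\le\exp(x^2\eta^2M\delta_m).$$
With $x=2^m/(\eta t_m)\le1$ it follows that
$$E\Big[\max_\Delta\sum_{i=1}^n\zeta_i''\Delta(X_i,\eps_i)\Big]\le\frac{2^{m+1}}x+x\eta^2Mn\delta_m=(2+M)\eta t_m .$$
So the $\zeta_i''$ contribute at most $c_2t/2$ to (\ref{gauss}). Hence $R_n\ge c_2t/(2u)\ge ck$ by (\ref{scales}).
\hfill$\Box$

\end{document}
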